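# High Breakdown Regression in Quasi-Polynomial Time for Mixtures of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

To find a clean start, an elemental set algorithm needs a number of trials exponential in the number $p$ of predictors, however large the sample. Hawkins and Olive (2002) proposed clustering the cases and fitting within clusters, so that a larger sample would help, but they could support the idea only heuristically. We give a clustering algorithm for which it can be proved.

Suppose the clean cases, predictors and response together, are a random sample from a mixture of at most $k$ log-concave distributions, each with nondegenerate predictors, and that $n\ge (pk)^C$ for an absolute constant $C$. Nothing is assumed about the separation, weights or relative scales of the components. Our estimator is deterministic and is regression, scale and affine equivariant. It uses $n^2\exp\{(\log 2pk)^C\}$ operations on real numbers. With high probability it has the largest possible breakdown value, against outliers in both the predictors and the response.

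The main tool splits any contaminated sample of this kind into $O(k)$ clusters, covering most of the clean cases, such that no cluster has an appreciable fraction of its cases in a relatively thin slab. The mixture itself is never estimated. The constants are too large for practical use.

**KEY WORDS:** Breakdown Value; Elemental Sets; Leverage; Outliers; Poincaré Inequality; X-Cluster Algorithm.

## 1 Introduction

We work with the linear model

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $x_i\in\mathbb R^p$ has first entry 1 and $p\ge2$. The vector $z_i\in\mathbb R^p$ holds the $p-1$ nontrivial predictors and the response. An adversary who has seen the sample may replace some of the $z_i$ by arbitrary points. The cases left alone are called *clean*. The breakdown value of an estimator is the smallest fraction of replacements that can make it unbounded.

For a trial fit $b$, let $Q(b)$ be the $c$th smallest of the absolute residuals $|y_i-x_i^Tb|$, where

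$$c=\lfloor (n+p+1)/2\rfloor .\tag{1.2}$$

For predictors in general position, the minimizer of $Q$ has breakdown value $(\lfloor (n-p)/2\rfloor+1)/n$, and no regression equivariant estimator does better (Rousseeuw and Leroy 1987, ch. 3). Criteria of this type are NP-hard to minimize (Bernholt 2006), so software searches among exact fits to elemental sets of $p$ cases. If a fraction $\epsilon$ of the cases is bad, a random elemental set is clean with probability about $(1-\epsilon)^p$. Increasing $n$ does not change this.

Hawkins and Olive (2002) responded with the "X-cluster" algorithm. It divides the cases into a fixed number of groups, each with its own mean and covariance matrix, and computes an $L_1$ fit in each. The idea is that a case of high leverage in the full design may be ordinary within its group. The algorithm did well in their simulations, but they gave no guarantee, and they pointed to designs made of near point masses as a likely failure. This leaves a basic question. Can clustering deliver high breakdown on heterogeneous designs without a cost exponential in $p$?

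Later algorithms do not settle it. One group runs in polynomial time under moment conditions on the predictors (Klivans, Kothari and Meka 2018; Pensia, Jog and Loh 2020; Bakshi and Prasad 2021; see Adil et al. 2026 for a recent account). These tolerate a small fraction of outliers, which shrinks as the kurtosis of the design grows. A mixture of $k$ equally weighted normals can have kurtosis of order $k$.

A second group, the list decoding algorithms, tolerates any fixed fraction of outliers (Karmalkar, Klivans and Kothari 2019; Raghavendra and Yau 2020; Ivkov and Kothari 2022). These need a sum-of-squares certificate that the clean data avoid thin slabs. Such certificates are known for the normal distribution and, in quasi-polynomial time, for families such as product distributions and $\ell_q$ balls (Bakshi et al. 2024). We know of none for general log-concave distributions. Applied to one component of a normal mixture, these methods cost $p^{\mathrm{poly}(k)}$. In the statistical query model an exponent growing as a power of $k$ is unavoidable, both for such list decoding and for learning the mixture (Diakonikolas et al. 2021; Diakonikolas, Kane and Stewart 2017).

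The closest precedents are two clustering results. The Forster decomposition of Diakonikolas, Kane and Tzamos (2021) applies to any data, but keeps only a fraction of order $1/p$ of each piece away from a hyperplane; see also Hardt and Moitra (2013). The partial clustering of Diakonikolas et al. (2023) is polynomial in $p$ and $k$ for normal mixtures. It controls covariances only in relative Frobenius norm, which allows a component to be arbitrarily thin in a few directions. A regression hyperplane is exactly such a direction.

We answer the question for all mixtures of log-concave distributions with nondegenerate predictors. The sample size is polynomial in $p$ and $k$, the cost is quasi-polynomial, and the breakdown value is maximal. To our knowledge this is new for normal mixtures with growing $k$, and also for a single general log-concave distribution.

Section 2 states the results. Section 3 gives a search for thin slabs, and Section 4 builds the clustering algorithm on it. Section 5 discusses practical implications. Proofs are in the appendix.

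## 2 Spread Clusters and High Breakdown

A distribution is *log-concave* if it has a log-concave density on some affine subspace. Examples are normal distributions and uniform distributions on convex bodies. We count exact operations on real numbers, and treat a symmetric eigendecomposition as having polynomial cost. For a set $T$ of cases, $E_T$, $\mathrm{Var}_T$ and $\mathrm{sd}_T$ refer to the uniform distribution on $T$.

**Definition.** A set $T$ is *$(\delta,\eta)$-spread* if, for every affine function $\ell$ that is not constant on $T$, fewer than $\delta|T|$ of its cases satisfy $|\ell(z_i)|\le\eta\,\mathrm{sd}_T(\ell)$.

Outliers cannot badly mislead ordinary least squares (OLS) on a spread set. If a fraction $\delta$ of its cases have small errors, then the errors of the whole set have a small standard deviation.

**Theorem 1.** (See appendix for proof.) *Fix $0<\delta<1$. There are a constant $C=C(\delta)$ and a deterministic algorithm which, given $k$ and $n\ge(2dk)^C$ points of $\mathbb R^d$, returns disjoint sets of cases $T_1,\dots,T_H$ in at most $\exp\{(\log n)^C\}$ operations, with the following properties.*

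*(a) Each $T_h$ has at least $\delta^2n/(8k)$ cases and is $(\delta,(\log n)^{-C})$-spread. The sets are unchanged by nonsingular affine transformations of the data.*

*(b) Let the original points be iid from a mixture of at most $k$ log-concave distributions. With probability at least $1-n^{-1/2}$, whichever cases are replaced and by whatever values, at most $\delta n$ clean cases lie outside $T_1\cup\dots\cup T_H$.*

For regression we use the following assumption.

**(A)** The original $z_i$ are iid from $P=\sum_{j=1}^k\pi_jP_j$, where each $P_j$ is log-concave. Under each $P_j$, the matrix $M_j=E(xx^T)$ is nonsingular and $E(y-x^T\beta)^2\le\sigma^2$.

Put $M=\sum\pi_jM_j$ and $\|b\|_M=(b^TMb)^{1/2}$. Let $\kappa\ge1$ be the smallest number with $M\preceq\kappa^2M_j$ for all $j$. The algorithm is told only $k$, and an upper bound will do.

**Theorem 2.** (See appendix for proof.) *There are an absolute constant $C$ and, for $n\ge(pk)^C$, a deterministic regression, scale and affine equivariant estimator $\hat\beta$ computed in at most $n^2\exp\{(\log 2pk)^C\}$ operations. Under (A), statements (a) and (b) hold with probability at least $1-2n^{-1/8}$.*

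*(a) The breakdown value of $\hat\beta$ is $(\lfloor(n-p)/2\rfloor+1)/n$. If $\sigma=0$, then $\hat\beta=\beta$ after any $\lfloor(n-p)/2\rfloor$ replacements.*

*(b) For every $\epsilon\le\frac12-4n^{-1/4}$ and every replacement of at most $\epsilon n$ cases,*

$$\|\hat\beta-\beta\|_M\le \frac{\kappa^2k(\log 2pk)^C}{(1-2\epsilon)^{3/2}}\,\sigma .\tag{2.1}$$

*(c) Suppose also that $P$ is fixed, no case is replaced, and the error is independent of $x$ and log-concave with mean zero and positive variance. Then $\hat\beta$ equals the full-sample OLS estimator with probability tending to one as $n\to\infty$. In particular it is $\sqrt n$ consistent, and it is efficient for normal errors.*

The same clusters serve for multivariate location and dispersion.

**Corollary.** (See appendix for proof.) *Let the original points be iid from a mixture of at most $k$ log-concave distributions on $\mathbb R^p$ with nonsingular covariance matrices. With the sample size, cost and probability of Theorem 2, an affine equivariant estimator of location and dispersion has breakdown value at least $\lfloor(n-p+1)/2\rfloor/n$.*

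This value is the upper bound of Davies (1987) for dispersion.

**Remark 1: What a larger sample buys.** A sample of size $n$ can handle about $n^{1/C}/p$ components. For example, start from any design with $k$ rows. Draw rows at random and add a normal jitter, however small, to the nontrivial predictors. With normal errors, (A) holds. Thus near point masses are covered. The size of the jitter enters (2.1) through $\kappa$, but it does not affect the sample size, the cost or the breakdown value.

**Remark 2: The clusters need not be the components.** The normal mixtures that are hard to learn are stacks of many thin parallel components that together resemble one normal distribution. Such a stack is already spread, so the algorithm need not take it apart. This is why the lower bounds cited in Section 1 do not apply.

## 3 Searching for Thin Slabs

We first need a way to verify that a set is spread. *Standardize* $T$ by choosing affine coordinates $w$ on its affine hull so that $E_Tw=0$ and $E_Tww^T=I$. In this section $d\ge 1$ is the dimension of that hull. A *slab of half-width $\theta$* is a set $\{|v^Tw-t|\le\theta\}$ with $\|v\|=1$.

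The search applies to sets satisfying

$$\mathrm{Var}_T f\le R\,E_T\|\nabla f\|^2\quad\text{for all polynomials } f(w) \text{ of degree at most } D.\tag{3.1}$$

Both sides are quadratic forms in the coefficients of $f$. One eigendecomposition therefore either confirms (3.1) or produces a polynomial that violates it.

Let $\Lambda(t)=\log E_Te^{t^Tw}$. Define symmetric tensors $K_j$ (the cumulants) and $A_j(w)$ (the Appell polynomials) by

$$\Lambda(t)=\sum_{j\ge1}\frac{\langle K_j,t^{\otimes j}\rangle}{j!},\qquad e^{t^Tw-\Lambda(t)}=\sum_{j\ge0}\frac{\langle A_j(w),t^{\otimes j}\rangle}{j!}.\tag{3.2}$$

A *cubature rule* of a given degree is a finitely supported distribution whose moments up to that degree are standard normal. The degree, the mesh $h$ and the depth $r$ used below are specified in the proof of Lemma 1.

**The slab search**

- *Fixed directions.* For $3\le j\le D$, take a cubature rule on the space of tensors of order $j-2$. For each node $G$, list an orthonormal eigenbasis of the matrix $K_j(\cdot,\cdot,G)$.
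- *Directions attached to a subspace $V$.* Take each $a$ in an $h$-net of the unit ball of $V$, each nonempty slice $\{ih\le a^Tw<(i+1)h\}$ with $i$ an integer, and each $1\le j\le D$. Let $\varphi$ be the indicator of the slice. Unfold $E_T(\varphi A_j)$ into a $d\times d^{j-1}$ matrix $S$, and list an orthonormal eigenbasis of $SS^T$.
- *Search.* Starting from $V=\{0\}$, enlarge $V$ by one fixed or attached direction, in all possible ways, up to $r$ times. For each $V$ reached, and each normal vector in an $h$-net of its unit sphere, look for a slab of half-width $\theta$ holding at least $\delta|T|/2$ cases.

**Lemma 1.** (See appendix for proof.) *Given $0<\delta<1$, there are an integer $D\ge3$ and constants $c_0,C>0$ with the following property. Let $R\ge2$, $0<\theta<1$ and $n\ge3$, and let $T$ have at most $n$ cases and satisfy (3.1). The slab search takes at most $\exp\{(R\theta^{-1}\log n)^C\}$ operations. If it finds no slab, then $T$ is $(\delta,c_0\theta)$-spread.*

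The lemma assumes nothing about where $T$ came from, so it applies to sets full of outliers.

Several of its ingredients are known. Kothari, Steinhardt and Steurer (2018) used Poincaré inequalities in robust estimation, and Liu and Li (2022) used variance bounds for the polynomials $A_j$. Contraction with a Gaussian tensor comes from Ma, Shi and Steurer (2016). Moments within slices go back to Li (1991), and Diakonikolas et al. (2025) used them to grow a subspace iteratively.

## 4 The "Spread-Cluster" Algorithm

Take $D$ from Lemma 1 and set

$$L=\log n,\qquad \theta=L^{-8},\qquad R=L^{16D+20}.\tag{4.1}$$

The algorithm explores a tree of subsets, in the manner of the filter and multifilter methods of Diakonikolas et al. (2016) and Diakonikolas, Kane and Stewart (2018).

Let $f$ satisfy $\mathrm{Var}_Tf=1$, and let $m$ be a median of $f$ on $T$. Order the values of $\tau=(f-m)^2$ on $T$ as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, and choose $i$ to maximize $i\tau_{(i)}$. The *trimmed child* of $T$ omits the first $i$ cases. The *basic children* for $f$ are the trimmed child, $T\cap\{f>m\}$ and $T\cap\{f<m\}$.

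**Processing a set $T$**

- If $|T|<\delta^2n/(8k)$, discard it. Otherwise, if all its points coincide, accept it. In all other cases standardize it and test (3.1).
- If (3.1) fails, take a violating $f$ with $\mathrm{Var}_Tf=1$. The children of $T$ are the basic children for $f$, the set $T\cap\{\|\nabla f\|^2>2/R\}$, and the sets $T\cap\{|a^Tw|>2\|a\|\}$ for each nonzero $a=\nabla f(w_i)$, $i\in T$.
- If (3.1) holds, run the slab search. If it finds no slab, accept $T$. If it finds one with unit normal $v$, the children are the basic children for $f=v^Tw$ and the part of $T$ outside the slab.

**Forming the clusters**

- Let $U$ consist of all the cases. Explore the tree rooted at $U$.
- As soon as a set is accepted, make it a cluster, remove it from $U$, and begin a new tree. Stop when a tree has no accepted set.

To make every choice affine invariant, first express the data in barycentric coordinates with respect to the first affine basis met in index order. Break ties by index.

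**The regression estimator**

- Take $\delta=1/20$ and $n_0=\lceil(2pk)^{C_1}\rceil$, where $C_1$ is the constant of Theorem 1, enlarged if necessary. Divide the cases by index into blocks of sizes between $n_0$ and $2n_0$, and cluster the $z_i$ in each block.
- The *candidates* are the OLS fits to the clusters whose predictors have full rank, and the full-sample OLS fit.
- Report the full-sample fit if its value of $Q$ is at most six times the smallest value among the candidates. Otherwise report the candidate with the smallest $Q$.

Favoring OLS in the last step is the device used in the hbreg estimator (Olive 2017).

The analysis needs two lemmas. Let $n_j$ be the number of original cases drawn from $P_j$, and let $\hat P_j$ be their empirical distribution. We write $P_jf$ and $\hat P_jf$ for expectations. Call component $j$ *large* if $n_j\ge\delta n/(2k)$. Call the original sample *regular* if every large component satisfies

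$$|\hat P_j\{q\le0\}-P_j\{q\le0\}|\le n^{-1/4}\quad\text{for all polynomials } q \text{ of degree at most } 2D,\tag{4.2}$$

$$\hat P_jf^2\le2P_jf^2\quad\text{for all polynomials } f \text{ of degree at most } D.\tag{4.3}$$

Both lemmas assume the setting of Theorem 1(b), with $C$ sufficiently large.

**Lemma 2.** (See appendix for proof.) *The sample is regular with probability at least $1-n^{-1/2}$.*

**Lemma 3.** (See appendix for proof.) *Let the sample be regular, let $j$ be large, and let $\Gamma$ be the set of clean cases from component $j$. If $|\Gamma\cap T|\ge\delta n_j/4$ and $T$ is not accepted, then some child $T'$ satisfies*

$$\frac{|\Gamma\cap(T\setminus T')|}{n_j}\le\frac1{L^2}\,\frac{|T\setminus T'|}{|T|}.\tag{4.4}$$

So every large component has a branch of the tree that sheds other cases much faster than its own. Different components may need different branches.

**Computational complexity.** Every child is a proper subset of its parent. Apart from the trimmed child there are at most $n+3$ children, and each has at most $(1-\delta/2)|T|$ cases. This follows from the definition of a median, Markov's inequality, or the count in the slab.

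A path from the root therefore has length at most $n$, and it takes a child other than the trimmed one at most $2L/\delta+1$ times. The path is determined by its length and by the positions and choices of those steps. Hence a tree has $\exp\{O(L^2/\delta)\}$ nodes. There are at most $8k/\delta^2+1$ trees, and by Lemma 1 and (4.1) each node costs $\exp(L^{O(1)})$.

## 5 Practical Implications

1) The algorithm is not ready for use. The exponents are large, we have not tried to reduce them, and we have not analyzed rounding error. The estimate may also depend on the order of the cases.

2) The results concern the algorithm of Section 4, not the original X-cluster heuristic. The main differences are that the response takes part in the clustering, and that a cluster is accepted only after it is shown to be spread.

3) The sphere, disk and axle, and dash and dot distributions simulated by Hawkins and Olive (2002) are mixtures of at most three log-concave distributions. Their binary and slash designs do not satisfy (A).

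4) When $k=1$ we have $\kappa=1$, and for fixed $\epsilon$ the bound (2.1) is $\sigma$ times a power of $\log p$. For mixtures, some dependence on $\kappa$ is unavoidable, since a component of weight below $\epsilon$ can be replaced entirely. We do not claim that the factors in (2.1) are sharp.

## 6 Conclusion

For log-concave mixtures satisfying (A), the exponential cost of elemental sets is not the price of high breakdown. With polynomially many cases, clustering gives an equivariant estimator with the maximal breakdown value at quasi-polynomial cost, however different the components are. It is enough that the clusters be spread, and this can be achieved without identifying the components. We do not know whether the cost can be made polynomial in both $p$ and $k$.

## Appendix

**Mathematical proofs:**

The letter $C$ denotes constants that depend only on $\delta$ and may change from line to line. By increasing the exponent in $n\ge(2dk)^C$, we may assume that $n$ exceeds any given constant and that $(d+1)^{2D}$ and $2k/\delta$ are at most $n^{0.1}$.

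Affine images of log-concave distributions are log-concave. We also use three published facts, the first two applied on the affine hull of the support.

**(F1)** (Carbery and Wright 2001, Theorem 8.) If $P$ is log-concave and $q$ is a polynomial of degree at most $m$ that is not almost surely zero, then
$$P\{|q|\le t(Pq^4)^{1/4}\}\le C_mt^{1/m}\qquad(t>0),$$
where $C_m$ depends only on $m$. With Markov's inequality this gives $Pq^4\le C_m'(Pq^2)^2$.

**(F2)** (Klartag 2023.) If $P$ is log-concave on $\mathbb R^d$ with covariance matrix $\Sigma$, then for every polynomial $f$,
$$\mathrm{Var}_Pf\le C\log(2d)\,P(\nabla f^T\Sigma\nabla f),$$
with $C$ absolute.

**(F3)** (Buchholz 2001.) For symmetric matrices $N_l$, independent standard normal $g_l$ and an integer $q\ge1$,
$$E\,\mathrm{tr}\Big(\sum g_lN_l\Big)^{2q}\le(2q)^q\,\mathrm{tr}\Big(\sum N_l^2\Big)^q.$$

### Proof of Lemma 1

*Step 1: constants.* Put $s=4/\sqrt\delta$, and let $H_j$ be the orthonormal Hermite polynomials. Mehler's formula gives $\sum_j\rho^jH_j(t)^2\ge(1-\rho^2)^{-1/2}$ for $0<\rho<1$, so $\sum_jH_j(t)^2=\infty$ for every $t$. The polynomial

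$$F(\zeta)=2\Big(\sum_{j\le m}H_j(t)H_j(\zeta)\Big/\sum_{j\le m}H_j(t)^2\Big)^2$$

equals 2 at $t$, and for large $m$ its standard normal mean is at most $\delta/8$.

By compactness there are a finite family $\mathcal F$ of such polynomials and an $\omega\in(0,1)$ such that, on each subinterval of $[-s,s]$ of length at most $\omega$, some $F\in\mathcal F$ is at least 1. Let $D\ge3$ bound their degrees.

Moments are polynomials in cumulants, so there is a $c_1\in(0,1)$ with the following property. If $\zeta$ has mean 0, variance 1, and cumulants of orders $3,\dots,D$ at most $c_1$ in absolute value, then

$$EF(\zeta)\le\delta/4,\qquad |EF^{(j)}(\zeta)|\le C\qquad(F\in\mathcal F,\ j\le D).\tag{A.1}$$

Set

$$\theta_1=\frac{\theta}{4s},\qquad h=\frac{\omega\theta_1}{2s+3}=c_0\theta,\qquad B=D!\,R^{D/2},$$

which defines $c_0$. Set $q=\lceil\log 2d\rceil$ and $q'=\lceil50qB^2/c_1^2\rceil$. The cubature rules have degree $2q+2q'$.

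*Step 2: tensor bounds.* By (3.2), $A_0=1$ and $E_TA_j=0$ for $j\ge1$. For a symmetric tensor $S$,
$$\partial_l\langle S,A_j\rangle=j\langle S_l,A_{j-1}\rangle,$$
where $S_l$ is $S$ with its first index fixed at $l$. Induction using (3.1) gives $E_T\langle S,A_j\rangle^2\le R^j(j!)^2\|S\|_F^2$ for $j\le D$. Taking $S=E_T(\varphi A_j)$ and applying the Cauchy–Schwarz inequality,

$$\|E_T(\varphi A_j)\|_F\le B\quad\text{whenever } E_T\varphi^2\le1.\tag{A.2}$$

Since $E_T(we^{t^Tw-\Lambda(t)})=\nabla\Lambda(t)$, we have $K_{j+1}=E_T(w\otimes A_j)$. Hence, for unit vectors $a$ and $2\le j\le D$,

$$\|K_j(a,\cdot,\dots,\cdot)\|_F\le B.\tag{A.3}$$

*Step 3: one enlargement.* Suppose $T$ is not $(\delta,h)$-spread. Then some slab $\{|v^Tw-t_*|\le h\}$ with $\|v\|=1$ holds at least $\delta|T|$ cases. For a subspace $V$, write $v=v_V+\lambda u$, where $v_V\in V$, $\lambda\ge0$ and $u$ is a unit vector orthogonal to $V$.

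We claim that if $\lambda>\theta_1$, then some fixed or attached direction $e$ satisfies

$$(e^Tu)^2\ge\gamma:=(\theta/R)^{C}.\tag{A.4}$$

Let $\zeta=u^Tw$. On $T$ it has mean 0 and variance 1.

*Case 1: some cumulant of $\zeta$ of order $j\in\{3,\dots,D\}$ exceeds $c_1$ in absolute value.* Put $Y=u^{\otimes(j-2)}$ and $N(G)=K_j(\cdot,\cdot,G)$. Then $|u^TN(Y)u|>c_1$, and $\|N(Y)\|_F\le B$ by (A.3).

Write $G=gY+G'$ with $G'\perp Y$. When $G$ is standard normal, $g$ and $G'$ are independent. For an orthonormal basis $\{G_l\}$ of $Y^\perp$, (A.3) gives $\sum_lN(G_l)^2\preceq B^2I$. By (F3),
$$E\,\math{tr}\,N(G')^{2q}\le d(2qB^2)^q\le(6qB^2)^q.$$
Also $Eg^{2q'+2q}\ge(2q')^qEg^{2q'}$. By the choice of $q'$, the polynomial

$$g^{2q'}\big\{(c_1g/4)^{2q}-\mathrm{tr}\,N(G')^{2q}\big\}$$

has positive normal mean. It is therefore positive at some node $G$ of the cubature rule.

At that node $g\ne0$, and $N=N(G)/g$ differs from $N(Y)$ by at most $c_1/4$ in operator norm. Thus $|u^TNu|\ge3c_1/4$ and $\|N\|\le2B$. By Weyl's inequality, at most $16B^2/c_1^2$ eigenvalues of $N$ exceed $c_1/2$ in absolute value. Summing over their eigenvectors $e$,

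$$3c_1/4\le c_1/2+2B\sum(e^Tu)^2 .$$

One of them has $(e^Tu)^2\ge c_1^3/(128B^3)$, and it is a fixed direction.

*Case 2: there is no such cumulant.* Then (A.1) holds. Choose $a$ in the net with $\|a-v_V\|\le h$. Call a case *typical* if it lies in the slab and

$$|\zeta|\le s,\qquad |a^Tw|\le s,\qquad |(a-v_V)^Tw|\le sh.$$

By Chebyshev's inequality each of these three conditions fails for at most $\delta|T|/16$ cases. So at least $3\delta|T|/4$ cases are typical. They lie in $J\le2s/h+2$ of the slices defined by $a$. Summing over these slices shows that one of them, with indicator $\varphi$, satisfies

$$E_T(\varphi1_{\rm typical})-\tfrac{\delta}{4}E_T\varphi\ge\frac{\delta}{2J}.$$

Now $\lambda\zeta=v^Tw-a^Tw+(a-v_V)^Tw$. Hence $\zeta$ varies by at most $(2s+3)h/\theta_1=\omega$ over the typical cases of this slice. Choose $F\in\mathcal F$ with $F(\zeta)\ge1$ on them. Since $F\ge0$, (A.1) gives

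$$E_T\{\varphi F(\zeta)\}-E_T\varphi\;E_TF(\zeta)\ge\frac{\delta}{2J}.\tag{A.5}$$

By (3.2), $\alpha_j(\zeta)=\langle A_j(w),u^{\otimes j}\rangle$ is a monic polynomial in $\zeta$ of degree $j$. For $j\ge1$ it satisfies $\alpha_j'=j\alpha_{j-1}$ and $E_T\alpha_j=0$. Expanding $F$ in this basis, differentiating and averaging gives

$$F=\sum_{j=0}^D\frac{E_TF^{(j)}(\zeta)}{j!}\,\alpha_j .$$

By (A.1) and (A.5), some $j\ge1$ has $|\langle E_T(\varphi A_j),u^{\otimes j}\rangle|\ge h/C$. The corresponding unfolded matrix satisfies $u^TSS^Tu\ge h^2/C^2$, while $\mathrm{tr}\,SS^T\le B^2$ by (A.2). So an attached direction has $(e^Tu)^2\ge h^2/(CB)^2$. This proves (A.4).

*Step 4: conclusion.* Adding $e$ to $V$ multiplies $\lambda^2$ by at most $1-\gamma$. With $r=\lceil2\gamma^{-1}\log(1/\theta_1)\rceil$, some subspace reached has $\lambda\le\theta_1$. The net of its unit sphere contains a vector $a$ with $\|a-v\|\le3\theta_1$.

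All but $\delta|T|/16$ cases have $|(a-v)^Tw|\le3s\theta_1=3\theta/4$, and $h\le\theta/4$. Thus $\{|a^Tw-t_*|\le\theta\}$ holds at least $\delta|T|/2$ cases. The search finds such a slab by sorting the $a^Tw_i$.

It remains to count operations. Nets of size at most $(Cr/h)^r$ can be built from grids. To build a cubature rule of degree $m$ in dimension $d'$, take the product with a univariate Gauss–Hermite rule one coordinate at a time. After each coordinate, use Carathéodory elimination to reduce to at most $(d'+1)^m$ nodes with the same moments. The cost is polynomial in $(d'+1)^m$, and here $d'\le n^D$. Both $r$ and the logarithm of the number of directions at each subspace are therefore bounded by a power of $R\theta^{-1}\log n$. QED

### Proof of Lemma 2

Condition on the component labels. A large component has $n_j\ge n^{0.9}$ iid cases.

The sets in (4.2) have VC dimension at most $(d+1)^{2D}\le n^{0.1}$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi 1996, ch. 12–13), (4.2) fails with probability at most $8(n+1)^{n^{0.1}}\exp(-n^{0.4}/32)$.

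Next take an $L^2(P_j)$-orthonormal basis of the polynomials of degree at most $D$ on the affine hull of $P_j$. It has at most $(d+1)^D$ members, and by (F1) each has fourth moment at most $C$. Its empirical Gram matrix $W$ therefore satisfies
$$E\|W-I\|_F^2\le C(d+1)^{2D}/n_j\le Cn^{-0.8}.$$
Condition (4.3) holds when $\|W-I\|_F\le1$. Markov's inequality and a union bound over at most $n^{0.1}$ components finish the proof. QED

### Proof of Lemma 3

The set $T$ is too large to be discarded, so it has children, built from some $f$ with $\mathrm{Var}_Tf=1$. Extend $w$ to an affine function of $z$ on $\mathbb R^d$. Let $P$ and $\hat P$ be the distributions of $w$ under $P_j$ and $\hat P_j$, and let $\Sigma$ be the covariance matrix of $P$. Conditions (4.2) and (4.3) apply to all polynomials in $w$, even though $w$ and $f$ depend on the data.

A child other than the trimmed one omits at least $\delta|T|/2$ cases. For large $n$, such a child satisfies (4.4) as soon as

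$$\text{the region it omits has } \hat P\text{-probability at most } L^{-3}.\tag{A.6}$$

For the regions below, (4.2) shows that a $P$-probability of at most $CL^{-4}$ is also enough.

*Case 1: $\mathrm{Var}_Pf\le L^{-8}$.* By (4.3), $\hat P(f-Pf)^2\le2L^{-8}$. If $Pf\ge m+L^{-2}$, then $\hat P\{f\le m\}\le2L^{-4}$, and the child $T\cap\{f>m\}$ satisfies (A.6). The case $Pf\le m-L^{-2}$ is symmetric.

Otherwise $\hat P\tau\le3L^{-4}$. The choice of $i$ in the trimmed child gives

$$|T|\le\sum_l\tau_{(l)}\le i\tau_{(i)}\sum_{l\le n}\frac1l\le(1+L)\,i\tau_{(i)}.$$

For that child, the left side of (4.4) is at most

$$\hat P\{\tau\ge\tau_{(i)}\}\le3L^{-4}(1+L)\frac{i}{|T|}\le L^{-2}\frac{i}{|T|}.$$

*Case 2: $\mathrm{Var}_Pf>L^{-8}$ and $f=v^Tw$ came from a slab.* By (F1) the slab has $P$-probability at most $C\theta L^4=CL^{-4}$. The child that omits it satisfies (A.6).

*Case 3: $\mathrm{Var}_Pf>L^{-8}$ and $f$ violates (3.1).* Put

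$$q_0=\|\nabla f\|^2,\qquad q_1=\nabla f^T\Sigma\nabla f,\qquad t=L^{-8D}.$$

By (F2), $Pq_1\ge L^{-10}$. By (F1), for $l=0,1$,

$$P\{q_l\le tPq_l\}\le CL^{-4}\quad\text{provided } Pq_l>0.\tag{A.7}$$

If $Pq_0\ge2/(Rt)$, then (A.7) shows that the child $T\cap\{q_0>2/R\}$ satisfies (A.6).

Suppose instead that $Pq_0<2/(Rt)$. By Markov's inequality, $P\{q_0\ge2L/(Rt)\}\le1/L$. By (A.7), $P\{q_1\le tL^{-10}\}\le CL^{-4}$. By (4.2), these two regions together hold fewer than $\delta n_j/4$ cases of component $j$. So some case $w_i$ of $\Gamma\cap T$ lies in neither. For $a=\nabla f(w_i)$ we get $a\ne0$ and

$$\frac{a^T\Sigma a}{\|a\|^2}\ge\frac{Rt^2}{2L^{11}}\ge L^8 .$$

By (F1), $P\{|a^Tw|\le2\|a\|\}\le CL^{-4}$. The child defined by this $a$ satisfies (A.6). QED

### Proof of Theorem 1

The cost was bounded in Section 4. Part (a) follows from the construction and Lemma 1, since accepted sets are $(\delta,c_0L^{-8})$-spread.

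For (b), suppose the sample is regular. Let $U$ contain at least $\delta n_j/2$ clean cases of a large component $j$. Starting at $U$, repeatedly move to the child given by Lemma 3. Along any decreasing chain of sets,
$$\sum\frac{|T\setminus T'|}{|T|}\le\sum_{l\le n}\frac1l\le1+L.$$
By (4.4), the path loses at most $n_j(1+L)/L^2\le\delta n_j/4$ cases of $\Gamma$ in total.

By induction, every set on the path keeps at least $\delta n_j/4\ge\delta^2n/(8k)$ cases of $\Gamma$. So Lemma 3 continues to apply, and no set on the path is discarded. The sets decrease strictly, so the path ends at an accepted set.

Hence, when the algorithm stops, fewer than $\delta n_j/2$ clean cases of each large component remain. The other components have fewer than $\delta n/2$ cases in total. Regularity depends only on the original sample, so Lemma 2 gives (b) for all replacements at once. QED

### Proof of Theorem 2

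Regression, scale and affine transformations act as nonsingular affine maps of $z$. They leave the clusters unchanged, transform the OLS fits equivariantly, and multiply all values of $Q$ by a common factor. This gives equivariance. Each block costs at most $\exp\{(\log 2n_0)^{C_1}\}$, and $Q$ is evaluated $O(n)$ times at a cost of $O(np)$ each. This gives the operation count.

Under (A) the nontrivial predictors have a density. So almost surely every $p$ of the original $x_i$ are linearly independent.

*Step 1: a good block.* Let there be $\nu$ blocks, and put $m=\lceil\nu/10\rceil$. By Lemma 2 and independence, the probability that $m$ or more blocks are irregular is at most

$$\binom{\nu}{m}n_0^{-m/2}\le(30\,n_0^{-1/2})^m\le n_0^{-m/4}\le n^{-1/8},$$

since $n\le20mn_0\le n_0^{2m}$. Outside this event, irregular blocks hold at most $n/5$ cases.

Now replace at most $n/2$ cases. The regular blocks still hold at least $0.3n$ clean cases. So some regular block, of size $N$, has at least $0.3N$ clean cases. In the next step, "large" and $\hat P_j$ refer to this block.

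*Step 2: a good candidate.* Call a clean case of the block *useful* if it lies in a cluster, comes from a large component, and has $|e_i|\le\sigma/\sqrt\delta$. These conditions exclude at most $\delta N$, $\delta N/2$ and $2\delta N$ cases respectively, the last by (4.3). Since $\delta=1/20$, at least $2\delta N$ cases are useful. Some cluster $T$ therefore has at least $2\delta|T|$ useful cases. This is more than $p$, so its predictors have full rank.

The cluster is $(\delta,\eta)$-spread with $\eta=(\log N)^{-C_1}$. Applying the definition to $\ell(z)=y-x^T\beta$ gives $\mathrm{sd}_T(\ell)\le\sigma/(\eta\sqrt\delta)$. The useful cases also give
$$|E_T\ell|\le\sigma/\sqrt\delta+\mathrm{sd}_T(\ell)/\sqrt{2\delta}.$$
Let $b_*$ be the OLS fit to $T$. Because OLS is an orthogonal projection,

$$E_T\{x^T(b_*-\beta)\}^2\le E_T\ell^2\le C\sigma^2/\eta^2 .$$

By Markov's inequality, at least $\delta|T|\ge\delta^3N/(8k)$ useful cases lie in the region $\{|x^T(b_*-\beta)|\le C\sigma/\eta\}$. For some large $j$, this region has $\hat P_j$-probability at least $\delta^3/(8k)$. By (4.2) it has $P_j$-probability at least $\delta^3/(16k)$. Then (F1) gives $\|b_*-\beta\|_{M_j}\le Ck\sigma/\eta$, and so

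$$\|b_*-\beta\|_M\le\kappa k(\log 2pk)^C\sigma,\qquad Q(\hat\beta)\le6Q(b_*).\tag{A.8}$$

*Step 3: part (a).* After at most $\lfloor(n-p)/2\rfloor$ replacements, at least $c$ cases are clean. By (A.8), $Q(\hat\beta)$ is bounded by a number that does not depend on the replacements, and this number is zero if $\sigma=0$.

Among the $c$ cases with absolute residual at most $Q(\hat\beta)$, at least $p$ are clean. Their predictors form one of finitely many nonsingular matrices. Hence $\hat\beta$ is bounded, and it equals $\beta$ if $\sigma=0$. The matching upper bound on the breakdown value was quoted in Section 1.

*Step 4: part (b).* By the Vapnik–Chervonenkis inequality, except with probability at most $n^{-1/8}$, the original empirical distribution is within $n^{-1/4}$ of $P$ on every set $\{|y-x^Tb|\le t\}$. Put $g=\frac12-\epsilon\ge4n^{-1/4}$, and note that $\frac12\le c/n\le\frac12+g/4$.

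By Markov's inequality, $|y-x^Tb_*|$ exceeds $(2/g)^{1/2}(\sigma+\|b_*-\beta\|_M)$ with $P$-probability at most $g/2$. So at least $(1-\epsilon-3g/4)n\ge c$ clean cases do not exceed it, and

$$Q(b_*)\le(2/g)^{1/2}(\sigma+\|b_*-\beta\|_M).$$

In the other direction, at least $c-\epsilon n\ge gn$ clean cases lie in $\{|y-x^T\hat\beta|\le Q(\hat\beta)\}$. This set has probability at least $3g/4$ under $P$, and hence under some $P_j$. By (F1) and the triangle inequality,

$$\|\hat\beta-\beta\|_M\le\kappa\|\hat\beta-\beta\|_{M_j}\le\kappa\{\sigma+CQ(\hat\beta)/g\}.$$

Combining these two displays with (A.8) gives (2.1).

*Step 5: part (c).* Let $\sigma_e^2$ be the error variance. A log-concave density with this variance is at most $1/\sigma_e$ (Lovász and Vempala 2007, Lemma 5.5). So $P\{|y-x^Tb|\le t\}\le2t/\sigma_e$ for every $b$. Uniform convergence over these sets gives $\inf_bQ(b)\ge\sigma_e/4-o_P(1)$.

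For the full-sample OLS fit, $Q^2$ is at most the residual sum of squares divided by $n-c+1$, which tends to $2\sigma_e^2$ in probability. Since $4\sqrt2<6$, that fit is reported with probability tending to one. QED

### Proof of the Corollary

Form the blocks and clusters as for regression. For each cluster with a nonsingular covariance matrix, take the ellipsoid defined by its mean and covariance, scaled so that it just covers $c$ of the $n$ cases. Report the center and matrix of the ellipsoid of least volume. This estimator is affine equivariant and has the stated cost.

Almost surely, every $p+1$ original points are affinely independent. Replace at most $\lfloor(n-p-1)/2\rfloor$ cases. As in Steps 1 and 2, some cluster $T$ has at least $2\delta|T|\ge p+1$ clean cases. All bounds below depend only on the original sample.

The clean cases lie in a fixed ball and $T$ is spread, so the mean and covariance of $T$ are bounded. Its $p+1$ clean cases bound the smallest eigenvalue away from zero. At least $c$ cases are clean, so the ellipsoid of $T$ has bounded volume. Hence so does the reported ellipsoid.

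The reported ellipsoid covers at least $p+1$ clean cases, so it contains one of finitely many nondegenerate simplices. With bounded volume, this forces its center to be bounded and its axes to be bounded above and away from zero. QED
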